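# Minimum-trace DAGs under unequal error variances: sharp thresholds for globally optimal least squares

Claude

*Autonomous unpublished manuscript*

## Abstract

The least-squares score for learning a Gaussian directed acyclic graph (DAG) targets a minimum-trace DAG, which is the true DAG when the error variances are equal. We determine how unequal they may be. We consider bounded-degree DAGs on $p$ nodes whose edge weights are bounded away from zero, satisfy a stability condition, and are drawn independently from bounded densities. If the variances lie in $[1-\delta,1+\delta]$ with $\delta^2\lesssim\log\log p/\log p$, the true DAG is the unique minimum-trace DAG with high probability. The previous guarantee for arbitrarily arranged variances required $\delta\lesssim1/p$, and we show that for worst-case weights the threshold is $\delta\asymp p^{-1/2}$. In the random-weight regime above, the global minimizer of the $\ell_0$- or MCP-penalized score recovers the graph from $O(\log^2p/\log\log p)$ samples, with no gap condition, faithfulness assumption or superstructure. Both random-weight thresholds are sharp over this class of models, the second for the $\ell_0$ penalty.

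## 1 Introduction

Many methods for learning a DAG from data $\mathbf X\in\mathbb R^{n\times p}$, including NOTEARS [21], aim to solve

$$\widehat B\in\arg\min_{B'\in\mathbb D}Q(B'),\qquad Q(B')=\frac1{2n}\|\mathbf X-\mathbf XB'\|_F^2+\rho_\lambda(B'),\tag{1}$$

where $\mathbb D$ is the set of weighted adjacency matrices of DAGs and $\rho_\lambda$ is a penalty. Aragam, Amini and Zhou [1] asked what this estimator converges to. They identified its target as a *minimum-trace DAG*: a representation of the distribution with the least total error variance. They also cautioned that this need not be the graph of interest.

The target is the true DAG when the error variances are exactly equal [1, 14]. Exact equality is unrealistic, and methods that rely on it are known to be sensitive to scale and to heteroscedasticity [16, 19]. The value of (1) as a causal method therefore depends on how much inequality, and how much sampling noise, it tolerates when $p$ is large.

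Existing answers compare the perturbation with the *gap* between the best and second-best scores. For well-conditioned models this gap is $O(1)$, while the perturbation accumulates over all $p$ nodes. The resulting guarantees require the variances to agree within $O(1/p)$, or the sample size to exceed $p$. We replace the gap by a bound that grows with the size of the mistake, and we prove this bound for random edge weights.

**Contributions** Our results concern stable, bounded-degree models with weights bounded away from zero and error variances in $[1-\delta,1+\delta]$. There is no restriction on the depth of the graph.

1. For independent weights with bounded densities and $\delta$ below a constant, minimum-trace orderings reverse at most $p\,\delta^{c/\delta^2}$ edges in expectation. This holds even if the variances are chosen after the weights. The true DAG is identified with high probability when $\delta^2\lesssim\log\log p/\log p$.
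2. In that regime, (1) with the $\ell_0$ penalty or the MCP recovers the graph exactly when $n\gtrsim\log^2p/\log\log p$.
3. We give matching lower bounds for the error rate, the variance threshold and, for the $\ell_0$ penalty, the sample size. Randomness cannot be dropped, since for worst-case weights the variance threshold is $\delta\asymp p^{-1/2}$.
4. We introduce a way to control all $p!$ orderings at once. Each near-optimal ordering is replaced by a canonical one that can be generated while the weights are being revealed.

**Previous work** Peters and Bühlmann [14] proved identifiability under equal variances. The closest robustness result is due to Loh and Bühlmann [12]: least squares still selects the true DAG if the ratio of the largest to the smallest variance is at most $1+\xi/p$, where $\xi$ is the gap. Chang and Kim [4] showed that the true DAG has minimum trace when the variances weakly increase along a causal ordering. This permits large differences, but only in one direction.

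For finite samples, van de Geer and Bühlmann [18] analyze the equal-variance $\ell_0$ estimator when $p\lesssim n/\log n$. Theorem 3.1 of [1] gives support recovery for $n\gtrsim s\log p$, given a superstructure of degree $s$ and a gap condition. Chang, Cai and Zhou [3] assume that every wrong ordering increases the trace by a constant factor. Section 4.2 shows that, with bounded eigenvalues, neither of these last two conditions can hold when $p\gg n$.

Algorithms that select one node at a time by comparing conditional variances do not optimize (1). They tolerate some heterogeneity [11, 13] and need only $O(\log p)$ samples at bounded degree [5, 6, 10]. Our lower bounds concern the least-squares objective and are not information-theoretic. Drawing weights at random to assess an identifiability assumption follows Uhler et al. [17].

## 2 Background

Let $G$ be a DAG on $[p]$ with weight matrix $B=(\beta_{ij})$ and columns $\beta_j$. The rows of $\mathbf X$ are independent copies of

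$$X=B^TX+\varepsilon,\qquad\varepsilon\sim\mathcal N_p(0,\Omega),\qquad\Omega=\operatorname{diag}(\omega_1^2,\dots,\omega_p^2).\tag{2}$$

Write $\Sigma$ for the covariance of $X$. For $0<\delta\le1/2$, let $\mathcal O_\delta$ be the set of diagonal $\Omega$ with all $\omega_j^2\in[1-\delta,1+\delta]$.

**Notation** We take $p\ge3$. The positive constants $c,C$, and those implicit in $\lesssim$, depend only on the parameters $s,\tau,\kappa,\varphi,\nu$ introduced below. They may change from line to line. Unmarked norms are Euclidean or spectral, and $t_+=\max(t,0)$. Distances between nodes are measured in the skeleton of $G$.

### 2.1 Orderings and minimum-trace DAGs

For an ordering $\pi$ of $[p]$, let $S_j(\pi)$ be the set of nodes preceding $j$. The population regression of $X_j$ on $X_{S_j(\pi)}$ has coefficients $\widetilde\beta_j(\pi)$ and residual variance $\widetilde\omega_j^2(\pi)$. These form matrices $\widetilde B(\pi)$ and $\widetilde\Omega(\pi)$, and every DAG representation of $\Sigma$ arises in this way [1, Lemma A.1]. If $\pi$ minimizes $\operatorname{tr}\widetilde\Omega(\pi)$, then $\pi$ is a *minimum-trace ordering* and $\widetilde B(\pi)$ is a *minimum-trace DAG*.

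An edge $i\to j$ of $G$ is *reversed* by $\pi$ if $j$ precedes $i$. In that case we call $j$ *misplaced*. Let $\mathcal M(\pi)$ be the set of misplaced nodes and $h(\pi)=|\mathcal M(\pi)|$. If $h(\pi)=0$, then $\widetilde B(\pi)=B$ and $\widetilde\Omega(\pi)=\Omega$.

### 2.2 Regularizer

**Condition 2.1** (Regularizer). *The penalty is a sum over entries, with $\rho_\lambda(0)=0$. There are a constant $\nu\ge1$ and a number $\bar\rho\le\nu\lambda^2$ such that*

$$\nu^{-1}\min(\lambda|t|,\lambda^2)\le\rho_\lambda(t)\le\bar\rho\ \text{ for all }t,\qquad\rho_\lambda(t)=\bar\rho\ \text{ for }|t|\ge\nu\lambda.$$

This covers the $\ell_0$ penalty $\lambda^21(t\ne0)$ and the minimax concave penalty (MCP) [20] with any fixed concavity parameter. It excludes $\ell_1$.

## 3 The population problem: When is the minimum-trace DAG correct?

### 3.1 Assumptions

**Condition 3.1** (Model). *For constants $s\ge2$, $\tau>0$ and $\kappa\ge2$:*

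*(a) every node has at most $s$ neighbours in $G$;*

*(b) $|\beta_{ij}|\ge\tau$ on every edge;*

*(c) $\|I-B\|\le\kappa$, and $\|(I-B_{AA})^{-1}\|\le\kappa$ for every $A\subset[p]$.*

Part (c) is the stability condition. It says that the covariance remains well conditioned when any set of variables is held at zero. It holds if $\|B\|\le1-1/\kappa$, and, for suitable $\kappa$, if the weights and the depth are bounded.

**Condition 3.2** (Random weights). *The edge weights are independent, have densities bounded by $\varphi$, and satisfy Condition 3.1 almost surely.*

The graph is fixed and the densities may differ between edges. Random perturbations of fixed weights, of any small constant size, are therefore included.

If the densities are symmetric, (c) amounts to the usual assumption that the eigenvalues of $\Sigma$ are almost surely bounded away from $0$ and $\infty$. Indeed, the bound on $(I-B)^{-1}$ then also holds for $(I-|B|)^{-1}$, which dominates every $(I-B_{AA})^{-1}$ entrywise.

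### 3.2 First main result: Identifiability under unequal variances

**Theorem 3.1.** *(a) Suppose Condition 3.2 holds and $\delta\le c$. There is an integer-valued $N\ge0$, depending only on $B$ and $\delta$, with*

$$\mathbb EN\le p\,\delta^{c/\delta^2}$$

*and the following property. For every $\Omega\in\mathcal O_\delta$, every minimum-trace ordering $\pi$ reverses at most $N$ edges and satisfies $\|\widetilde B(\pi)-B\|_F^2\le N$.*

*In particular, if $\delta^2\le c\log\log p/\log p$, then with probability at least $1-1/p$, $B$ is the unique minimum-trace DAG for all $\Omega\in\mathcal O_\delta$.*

*(b) For fixed weights satisfying Condition 3.1, $B$ is the unique minimum-trace DAG for all $\Omega\in\mathcal O_\delta$ whenever $\delta\le c/\sqrt p$.*

For a small constant $\delta$, the error per node is thus bounded independently of $p$, and it vanishes faster than any power of $\delta$. Neither part can be improved, apart from constants.

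**Theorem 3.2.** *There is an absolute constant $C$ such that the following holds for $0<\delta\le1/2$ and $p\ge C/\delta^2$.*

*(a) For some disjoint union of directed paths with independent weights uniform on $[0.4,0.6]$, and some fixed $\Omega\in\mathcal O_\delta$, the least number of edges reversed by a minimum-trace ordering has mean at least $p\,\delta^{C/\delta^2}$. Moreover,*

$$\mathbb P(B\text{ is a minimum-trace DAG})\le\exp(-p\,\delta^{C/\delta^2}).$$

*(b) For the directed path with all weights $1/2$, there is $\Omega\in\mathcal O_\delta$ for which $B$ is not a minimum-trace DAG.*

The probability in (a) tends to zero once $\delta^2$ exceeds a large multiple of $\log\log p/\log p$.

**Why long paths get reversed** All orderings have the same product of residual variances, so the trace favours orderings that make those variances nearly equal. Reversing a path with constant weights smooths the error variances. For alternating variances this gains order $\delta^2$ per node and costs $O(1)$ at the ends. Theorem 3.1 shows that, with random weights, no graph in the class behaves substantially worse than this example.

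## 4 The sample problem: Recovery by the global minimizer

### 4.1 Second main result: Structure recovery

Probabilities now refer to both the weights and the data. The matrix $\Omega\in\mathcal O_\delta$ may depend on $B$. Write $\widehat B_{G^c}$ for the entries of $\widehat B$ outside the edge set of $G$.

**Theorem 4.1.** *Suppose Conditions 2.1 and 3.2 hold, $\lambda^2\ge C_0\log p/n$ for a sufficiently large constant $C_0$, and $u:=\delta^2+\lambda^2\le c$. There is an integer-valued $N\ge0$, depending only on $B$ and $u$, with $\mathbb EN\le p\,u^{c/u}$ and the following property. With probability at least $1-C/p$, every global minimizer of (1) omits at most $N$ edges of $G$ and satisfies $\rho_\lambda(\widehat B_{G^c})\le uN$.*

For the $\ell_0$ penalty, the last inequality bounds the number of false edges by $(1+\delta^2/\lambda^2)N$. Applying Markov's inequality to $N$ gives exact recovery.

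**Corollary 4.1.** *Suppose Conditions 2.1 and 3.2 hold, $\lambda^2=C_0\log p/n$, and*

$$\delta^2\le c\,\frac{\log\log p}{\log p},\qquad n\ge C\,\frac{\log^2p}{\log\log p}.$$

*Then $\operatorname{supp}(\widehat B)=\operatorname{supp}(B)$ with probability $1-O(1/p)$.*

The sample size cannot be reduced to $O(\log p)$, even with equal variances and the best choice of $\lambda$.

**Theorem 4.2.** *There is a sequence of models with $\Omega=I$, satisfying Condition 3.2 with absolute constants, for which the following holds. If $n\le c\log^2p/\log\log p$, then with probability tending to one there is no $\lambda\ge0$ for which a global minimizer of the $\ell_0$-penalized score has the true support.*

### 4.2 Comparison with gap conditions

Let $\operatorname{gap}(\Sigma)$ be the least excess trace of a matrix $\widetilde\Omega(\pi)$ different from the minimizer $\widetilde\Omega_{\min}$. Suppose $\Sigma$ is not diagonal and has eigenvalues of order one. Start from a minimum-trace ordering and swap consecutive nodes until $\widetilde\Omega$ first changes. That swap alters only two entries, so $\operatorname{gap}(\Sigma)\le2\|\Sigma\|\lesssim1$.

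Condition 3.1(b) of [1] implies $\operatorname{gap}(\Sigma)\gtrsim\sqrt{\log p/n}\,\operatorname{tr}\widetilde\Omega_{\min}$. It therefore forces $n\gtrsim p^2\log p$. The assumption of [3] requires a gap of order $p$, and the condition of [12] becomes $\delta\lesssim1/p$.

## 5 Proof outline

Let $x_j(\pi)$ be the value of $\log\widetilde\omega_j^2(\pi)$ in the model with weights $B$ and $\Omega=I$. Define

$$\mathcal E(\pi)=\sum_jx_j(\pi)_+^2,\qquad Y_\epsilon=\max\{h(\pi):\mathcal E(\pi)\le\epsilon\,h(\pi)\}.$$

We call $\mathcal E(\pi)$ the *energy* of $\pi$. Thus $Y_\epsilon$ is the largest number of nodes that can be misplaced at an average energy of at most $\epsilon$. It depends on the weights but not on $\Omega$ or the data.

Appendix C shows that a minimum-trace ordering has $\mathcal E\lesssim\delta^2h$, and that a topological ordering of $\widehat B$ has $\mathcal E\lesssim(\delta^2+\lambda^2)h$. Both upper bounds then follow from one theorem.

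**Theorem 5.1.** *Under Condition 3.2, $\mathbb EY_\epsilon\le p\,\epsilon^{c/\epsilon}$ for all $0<\epsilon\le c$.*

In a low-energy ordering, most tails of reversed edges have residual variance close to one. Each such event is a coincidence among the weights. A direct union bound does not exploit this, because describing the ordering accurately enough can cost as much as the coincidences gain.

Instead, we retain only the reversed edges and a small set of exceptional nodes. From this information we rebuild an ordering backwards, removing a node when its residual variance is nearly one or larger. Monotonicity of conditional variances ensures that the procedure finishes. Conservation of the determinant forces the new ordering to contain many coincidences as well. Since the procedure is non-anticipating, a supermartingale multiplies their probabilities.

Finally, each cluster of misplaced nodes has energy at least a constant. The clusters therefore have average size $\gtrsim1/\epsilon$, which produces the factor $\epsilon^{c/\epsilon}$.

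Several ingredients come from elsewhere. The removal procedure resembles the algorithm of Ghoshal and Honorio [11], and its termination is the monotonicity argument familiar from bootstrap percolation. The supermartingale is in the spirit of direct product theorems for decision trees [9], and the cluster count is a Peierls argument. We also use decay of matrix inverses [8], exponential bounds summed over models [2], and Maurey's random rounding [15]. The reduction to neighbourhood regressions follows [1].

## 6 Discussion

For stable bounded-degree models with strong edges and random weights, globally optimal least squares works when $p\gg n$. Its tolerance to unequal variances decreases only logarithmically with $p$. The lower bounds identify the obstruction: rare regions in which the weights almost admit a second equal-variance representation.

**Limitations** We do not track how the constants depend on $s$, so we do not claim a sample size linear in the degree. The finite-sample results exclude the $\ell_1$ penalty. Unstable models, in which variances grow along the graph, are also outside our scope.

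**Computation** Our results describe the global optimum and give no algorithm for finding it. Whether local methods for (1) inherit the same thresholds remains open.

---

# Supplementary material

Appendix A collects deterministic facts that hold under Condition 3.1. Appendix B proves Theorem 5.1, Appendix C deduces the upper bounds, and Appendix D proves the lower bounds.

## A Preliminaries

### A.1 Residual variances

Put $U=I-B$ and $W=U^{-1}$, and let $w_j$ be column $j$ of $W$. Then $X_j=\langle\Omega^{1/2}w_j,g\rangle$ for a standard Gaussian vector $g$, and

$$w_j=e_j+\sum_i\beta_{ij}w_i.\tag{3}$$

The eigenvalues of $\Sigma=W^T\Omega W$ are of order one. Hence all residual variances are of order one, and all population regression vectors have bounded norm.

Fix $\pi$ and drop it from the notation. Let $o_1,\dots,o_p$ be the orthonormal vectors obtained by applying Gram–Schmidt to the vectors $\Omega^{1/2}w_j$ in the order $\pi$. Set $y_j=\log(\widetilde\omega_j^2/\omega_j^2)$. Then $|y_j|\lesssim1$, and $y=x$ when $\Omega=I$.

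**Lemma A.1.** *(a) We have $\sum_jy_j=0$, and $e^{y_j}=o_j(j)^2\le1$ for $j\notin\mathcal M$. Consequently $\|y\|_1\le2\sqrt h\,\|y_+\|\lesssim h$.*

*(b) $\mathcal E\le2\|y_+\|^2+C\delta^2h$.*

*(c) If $b$ is supported on $S_j$, then $\|b-\widetilde\beta_j\|^2\lesssim\operatorname{var}(X_j-b^TX)-\widetilde\omega_j^2$. In particular, $\|\beta_j-\widetilde\beta_j\|^2\lesssim|y_j|$ for $j\notin\mathcal M$.*

*Proof.* (a) Both $\prod_j\widetilde\omega_j^2$ and $\prod_j\omega_j^2$ equal $\det\Sigma$. Let $\Pi$ project onto the span of the vectors preceding $\Omega^{1/2}w_j$. If $j\notin\mathcal M$, then (3) gives $\widetilde\omega_jo_j=\omega_j(I-\Pi)e_j$. Hence $o_j(j)=\|(I-\Pi)e_j\|=\widetilde\omega_j/\omega_j$. It follows that $y_+$ is supported on $\mathcal M$ and $\|y\|_1=2\|y_+\|_1$.

(b) Since $(1-\delta)W^TW\preceq\Sigma\preceq(1+\delta)W^TW$, we have $|x_j-y_j|\lesssim\delta$. Also, $x_+$ is supported on $\mathcal M$.

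(c) By Pythagoras, the right side equals $(b-\widetilde\beta_j)^T\Sigma(b-\widetilde\beta_j)$. ∎

### A.2 Projections and decay

From here to the end of Appendix B, we take $\Omega=I$ and write $\Gamma=UU^T=\Sigma^{-1}$.

Let $r_j$ be row $j$ of $U$. It is supported on the set $F_j$ consisting of $j$ and its children. Under Condition 3.2, the rows are independent.

Let $\Pi_S$ be the orthogonal projection onto

$$\operatorname{span}\{w_i:i\in S\}=\operatorname{span}\{r_v:v\notin S\}^\perp.$$

Thus $\Pi_S$ depends only on the rows outside $S$. With $S=S_j(\pi)$ and $A=S^c$, the identity $UW=I$ gives

$$\Pi_{S\cup j}-\Pi_S=o_jo_j^T,\qquad r_j^T\Pi_{S\cup j}r_j=e^{-x_j},\tag{4}$$

$$e^{x_j/2}o_j=U_{A\cdot}^T\Gamma_{AA}^{-1}e_j,\qquad e^{x_j}=(\Gamma_{AA}^{-1})_{jj}.\tag{5}$$

For any $S$ and any $k\in S$, we also have

$$(\Pi_S)_{kk}\ge\langle e_k,w_k\rangle^2/\|w_k\|^2\ge\kappa^{-2}.\tag{6}$$

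**Lemma A.2.** *There is a constant $\gamma>0$ with the following property. For every $A\ni j$ and $r\ge0$, row $j$ and column $j$ of each of $U_{AA}^{-1}$, $(U_{AA}U_{AA}^T)^{-1}$ and $\Gamma_{AA}^{-1}$ have squared norm $\lesssim e^{-\gamma r}$ on the nodes at distance greater than $r$ from $j$. The same holds for $o_j$.*

*Proof.* Say that a matrix has range $r$ if its entries vanish at distances greater than $r$. Let $K$ be $U_{AA}U_{AA}^T$ or $\Gamma_{AA}$. It has range $2$ and spectrum in $[\kappa^{-2},\kappa^2]$. In the expansion

$$K^{-1}=\kappa^{-2}\sum_{l\ge0}(I-K/\kappa^2)^l,$$

term $l$ has range $2l$ and norm at most $(1-\kappa^{-4})^l$. So $K^{-1}$ is exponentially close in norm to a matrix of range $r$. Multiplication by a bounded matrix of range $1$ preserves this property. Now use $U_{AA}^{-1}=U_{AA}^T(U_{AA}U_{AA}^T)^{-1}$ and (5). ∎

### A.3 The effect of misplaced nodes is local

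**Lemma A.3.** *There are constants $r_0$ and $\alpha\in(0,1/2)$ such that every ordering satisfies the following.*

*(a) If $j\notin\mathcal M$, then $|x_j|\lesssim1-e^{x_j}\lesssim\sum_{k\in\mathcal M}W_{jk}^2$.*

*(b) If $j\in\mathcal M$ and no earlier misplaced node is within distance $r_0$ of $j$, then $x_j\ge c$.*

*(c) For all $0<\zeta\le1$,*

$$\sum_j\min(\zeta,|x_j|)\lesssim h\zeta^{2\alpha},\qquad\sum_v\sum_{i\ne v}|o_v(i)|^{2-2\alpha}\lesssim h.$$

*Proof.* (a) The first inequality holds because $x_j$ is bounded and nonpositive. Let $S=S_j$ and $K=S\cap\mathcal M$. By (3), $1-e^{x_j}=\|\Pi_Se_j\|^2$.

By (3) and induction along the ordering, the range of $\Pi_S$ is spanned by the $e_v$ with $v\in S\setminus K$ and the $w_k$ with $k\in K$. If $K$ is empty, then $\Pi_Se_j=0$. Otherwise, let $W'$ be $W_{\cdot K}$ with the rows in $S\setminus K$ set to zero. Then

$$\|\Pi_Se_j\|^2=W_{jK}(W'^TW')^{-1}W_{jK}^T.$$

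The matrix $W'$ contains the rows $W_{KK}$, and

$$W_{KK}^{-1}=U_{KK}-U_{KK^c}U_{K^cK^c}^{-1}U_{K^cK}$$

has norm at most $\kappa+\kappa^3$. Hence $\|(W'^TW')^{-1}\|\lesssim1$, which proves (a).

(b) Let $S=S_j$, $A=S^c$ and $V=(U_{AA}U_{AA}^T)^{-1}$. Since $\Gamma_{AA}=V^{-1}+U_{AS}U_{AS}^T$, the Woodbury identity and (5) give

$$e^{x_j}\ge V_{jj}-\|U_{AS}^TVe_j\|^2.$$

The matrix $U_{AA}^{-1}=I+U_{AA}^{-1}B_{AA}$ has unit diagonal, and $j$ has a parent in $A$. Therefore

$$V_{jj}=1+\|U_{AA}^{-1}B_{Aj}\|^2\ge1+\tau^2/\kappa^2.$$

Each nonzero row of $U_{AS}$ belongs to a parent of an earlier misplaced node, so it is at distance greater than $r_0-1$ from $j$. By Lemma A.2, the subtracted term is $\lesssim e^{-\gamma r_0}$. Choose $r_0$ large.

(c) Let $\mathcal N_r$ be the set of nodes within distance $r$ of $\mathcal M$, so $|\mathcal N_r|\le hs^{r+1}$. Define

$$m_v=\min(\zeta,|x_v|)+\sum_{i\ne v}\min(\zeta,o_v(i)^2).$$

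For $v\notin\mathcal M$, Lemma A.1(a) gives $\sum_{i\ne v}o_v(i)^2=1-e^{x_v}$. Part (a) and Lemma A.2 therefore give $\sum_{v\notin\mathcal N_r}m_v\lesssim he^{-\gamma r}$.

For every $v$, Lemma A.2 also gives

$$m_v\lesssim\inf_{t\ge0}(s^t\zeta+e^{-\gamma t})\lesssim\zeta^a,\qquad a=\frac{\gamma}{\gamma+\log s}.$$

Hence

$$\sum_vm_v\lesssim h\inf_{r\ge0}(s^r\zeta^a+e^{-\gamma r})\lesssim h\zeta^{a^2}.$$

Taking $2\alpha=a^2$ proves the first claim. The second follows by integration, using $z^{1-\alpha}\le\int_0^1\min(\zeta,z)\zeta^{-1-\alpha}\,d\zeta$ for $z\in[0,1]$. ∎

## B Proof of Theorem 5.1

Put $\eta=\epsilon^{1/4}$ and $\theta=\eta^\alpha$. Throughout, $\epsilon$ is smaller than a suitable constant.

### B.1 Canonical orderings

A *certificate* is a pair $(R,D)$, where $R$ is a set of edges of $G$ and $D\subset[p]$. Let $G^R$ be $G$ with the edges in $R$ reversed. The certificate defines the following procedure, which starts from $S=[p]$.

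1. Call $j\in S$ *eligible* if none of its children in $G^R$ lies in $S$.
2. Test the eligible nodes in increasing order of label. Node $j$ *passes* if $j\in D$ or $r_j^T\Pi_Sr_j\le e^\eta$.
3. Remove the first node that passes from $S$, reveal its row, and return to step 1. Stop if no node passes.

If every node is removed, the reverse order of removal is the *canonical ordering* $\pi'$. Its set of reversed edges is exactly $R$. By (4), $x_j(\pi')\ge-\eta$ for all $j\notin D$.

**Lemma B.1.** *Let $\pi$ have reversed edge set $R$, with $h=h(\pi)\ge1$ and $\mathcal E(\pi)\le\epsilon h$. Put $D=\{j:x_j(\pi)<-\eta\}$. Then $|D|\le\eta h$, the procedure for $(R,D)$ removes every node, and*

$$\|x(\pi')\|_1\lesssim h\theta^2.$$

*Proof.* By Lemma A.1(a), the negative parts of the $x_j(\pi)$ sum to at most $\sqrt\epsilon\,h=\eta^2h$. This bounds $|D|$.

At any stage with $S\ne\emptyset$, let $j$ be the last element of $S$ under $\pi$. It is eligible, and $S\setminus j\subset S_j(\pi)$. Conditioning on fewer variables cannot decrease a residual variance, so (4) gives $r_j^T\Pi_Sr_j\le e^{-x_j(\pi)}$. Hence $j$ would pass, and the procedure does not stop.

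Since $\sum_jx_j(\pi')=0$ and $h(\pi')=h$, Lemma A.3(c) gives

$$\|x(\pi')\|_1=2\sum_j(-x_j(\pi'))_+\lesssim|D|+\sum_j\min(\eta,|x_j(\pi')|)\lesssim h\eta^{2\alpha}.\qquad∎$$

Let $\mathcal T$ be the set of tails, in $G$, of the edges in $R$. Then $h/s\le|\mathcal T|\le sh$. Each node belongs to at most $s+1$ of the sets $F_j$. Lemma A.3(c), applied to $\pi'$, therefore gives

$$\sum_{j\in\mathcal T}\sum_v\|(o_v)_{F_j}\|^{2-2\alpha}\lesssim h.$$

Fix a constant $K_0$ so large that at most $h/(4s)$ of the inner sums can exceed $K_0$.

Call $j\in\mathcal T$ a *hit* if it is removed from a state $S$ at which

$$|r_j^T\Pi_Sr_j-1|\le2\theta\qquad\text{and}\qquad\sum_{v\notin S}\|(o_v)_{F_j}\|^{2-2\alpha}\le K_0.\tag{7}$$

Here $o_vo_v^T$ is the decrease in the projection when $v$ was removed, as in (4).

In the setting of Lemma B.1, at most $Ch\theta\le h/(4s)$ nodes have $|x_j(\pi')|>\theta$. By (4), the procedure therefore produces at least $h/(2s)$ hits.

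### B.2 A single row

**Lemma B.2.** *Let $k$ be a child of $j$. Let $I\succeq P_0\succeq\dots\succeq P_T\succeq0$ be deterministic matrices indexed by $F_j$, with $(P_T)_{kk}\ge\kappa^{-2}$ and*

$$\sum_{t=1}^T\big(\operatorname{tr}(P_{t-1}-P_t)\big)^{1-\alpha}\le K_0.$$

*Then*

$$\mathbb P\big(|r_j^TP_tr_j-1|\le2\theta\text{ for some }t\big)\le\psi:=C\theta^{\alpha^2/2}.$$

*Proof.* For $0<\zeta\le1$, split the sequence into runs. Start a new run whenever the trace has fallen by at least $\zeta$ since the start of the current one. Each new start uses at least $\zeta^{1-\alpha}$ of the budget $K_0$. Hence there are $\lesssim\zeta^{\alpha-1}$ runs, and every $P_t$ is within $\zeta$ in norm of the first matrix of its run.

Condition on all weights in $r_j$ except $b=\beta_{jk}$. The function $f_t(b)=r_j^TP_tr_j$ is quadratic, with $f_t''\ge2\kappa^{-2}$. Since $\|r_j\|\le\kappa$, both $f_t(b)$ and $f_t'(b)$ vary by $\lesssim\zeta$ within a run. Put $\xi=\theta^{\alpha/2}$ and distinguish two cases.

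Suppose $|f_t'(b)|\le\xi$ for some $t$. Using runs at scale $\xi$, the first index $t_0$ of some run has $|f_{t_0}'(b)|\lesssim\xi$. This confines $b$ to $\lesssim\xi^{\alpha-1}$ intervals of length $\lesssim\xi$.

Suppose instead that $|f_t(b)-1|\le2\theta$ and $|f_t'(b)|>\xi$. Using runs at scale $\theta$, some first index $t_0$ has $|f_{t_0}(b)-1|\lesssim\theta$ and $|f_{t_0}'(b)|\ge\xi/2$. For each of the $\lesssim\theta^{\alpha-1}$ runs, such $b$ form a set of measure $\lesssim\theta/\xi$.

The density of $b$ is bounded, so the probability is $\lesssim\xi^\alpha+\theta^\alpha/\xi\lesssim\theta^{\alpha^2/2}$. ∎

### B.3 Many rows

**Lemma B.3.** *For a fixed certificate and a fixed $\mathcal T_0\subset\mathcal T$, the probability that all nodes of $\mathcal T_0$ are hits is at most $\psi^{|\mathcal T_0|}$.*

*Proof.* The history of the procedure consists of the test outcomes and the revealed rows. It determines $\Pi_S$. Each test therefore asks whether $r_j$ lies in a set $A$ determined by the history.

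Let $\mu_j$ be the law of $r_j$, and let $V_j$ be the set of values consistent with the failed tests of $j$. Given the history, the unrevealed rows are independent with laws $\mu_j(\cdot\mid V_j)$.

For a test of $j\in\mathcal T_0$, let $A^*\subset A$ be the set of values of $r_j$ that would produce a hit. It is empty once the second condition in (7) fails. Fix an edge $j\to k$ in $R$. The node $k$ cannot be removed before $j$, so (6) applies at every test of $j$.

Along almost every history, the matrices $(\Pi_S)_{F_jF_j}$ thus satisfy the hypotheses of Lemma B.2 for as long as $j$ remains and the second condition in (7) holds. Hence the union of all the sets $A^*$ presented to $j$ has $\mu_j$-measure at most $\psi$.

Let $\sigma_j$ be the sum of $\mu_j(A^*\cap V_j)$ over the past tests of $j$, where $V_j$ is taken just before each test. These sets are disjoint, so $\sigma_j\le\psi$ at all times. Define

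$$Z_j=\begin{cases}(\psi-\sigma_j)/\mu_j(V_j)&\text{before }j\text{ is removed},\\ 1(j\text{ is a hit})&\text{afterwards.}\end{cases}$$

A test of $j$ changes only $Z_j$. The conditional mean of its new value is at most

$$\frac{\mu_j(A^*\cap V_j)}{\mu_j(V_j)}+\frac{\psi-\sigma_j-\mu_j(A^*\cap V_j)}{\mu_j(V_j)}=Z_j.$$

So $\prod_{j\in\mathcal T_0}Z_j$ is a nonnegative supermartingale over at most $p^2$ tests. It starts at $\psi^{|\mathcal T_0|}$, and it ends at $1$ if all nodes of $\mathcal T_0$ are hits. ∎

### B.4 Counting certificates

Suppose some ordering has $h\ge1$ misplaced nodes and energy at most $\epsilon h$. Join misplaced nodes that are within distance $r_0$, and let $q\ge1$ be the number of resulting clusters. Lemma A.3(b) applies to the first node of each cluster, so

$$q\le C_1\mathcal E(\pi)\le C_1\epsilon h.\tag{8}$$

For given $h$ and $q$, we count the possible certificates and sets of hits.

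* There are at most $\binom pqC^h$ choices of $\mathcal M$. Choose one root in each cluster and explore outward, recording which nodes of each ball of radius $r_0$ are misplaced.
* Given $\mathcal M$, there are at most $2^{sh}$ choices of $R$, and then at most $2^{sh}$ choices of $\mathcal T_0$.
* By Lemmas A.2 and A.3(a), every node of $D$ is within distance $C\log(1/\eta)$ of $\mathcal M$. So $D$ has at most $\eta h$ elements, chosen from a known set of size at most $h\eta^{-C}$. This gives at most $(e\eta^{-C-1})^{\eta h}\le C^h$ choices.

By Section B.1, one of these choices has $|\mathcal T_0|\ge h/(2s)$ and consists of hits. By Lemma B.3, the probability of this is at most

$$\binom pqC^h\psi^{h/(2s)}\le\binom pq\epsilon^{2c_1h}$$

for a constant $c_1>0$, because $\psi$ is a constant times a positive power of $\epsilon$.

Put $v=p\,\epsilon^{c_1/(C_1\epsilon)}$. By (8), $\epsilon^{c_1h}\le(v/p)^q$. Also $\epsilon^{c_1h}\le e^{-h}$. Summing over $q\ge1$ and $h\ge k$ yields

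$$\mathbb P(Y_\epsilon\ge k)\le2(e^v-1)e^{-k},\qquad k\ge1.$$

If $v\le1$, summing over $k$ gives $\mathbb EY_\epsilon\lesssim v$. If $v>1$, it gives $\mathbb EY_\epsilon\le v+C\lesssim v$. Reducing the constant in the exponent absorbs the implicit factor and proves Theorem 5.1. ∎

## C Proofs of the upper bounds

### C.1 Proof of Theorem 3.1

Since $y$ is bounded and sums to zero, Lemma A.1 gives

$$\begin{aligned}\operatorname{tr}\widetilde\Omega(\pi)-\operatorname{tr}\Omega&=\sum_j\omega_j^2(e^{y_j}-1)\ge\sum_j(\omega_j^2-1)y_j+c\|y\|^2\\&\ge c\|y_+\|^2-2\delta\sqrt h\,\|y_+\|\ge c'\mathcal E-C\delta^2h.\end{aligned}$$

A minimum-trace ordering therefore has $\mathcal E\le C\delta^2h$, so $h\le Y_{C\delta^2}$. It reverses at most $sh$ edges. By Lemma A.1(c), it also satisfies $\|\widetilde B-B\|_F^2\lesssim h+\|y\|_1\lesssim h$.

Take $N$ to be a large integer multiple of $Y_{C\delta^2}$ and apply Theorem 5.1. If $\delta^2$ is at most a small multiple of $\log\log p/\log p$, then $\mathbb P(N\ge1)\le\mathbb EN\le1/p$. This proves (a).

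For (b), Lemma A.3(b) gives $\mathcal E\ge c$ whenever $h\ge1$. This contradicts $\mathcal E\le C\delta^2p$ when $\delta^2p$ is small. ∎

### C.2 A uniform bound on the empirical loss

For a DAG $H$, let $\mathcal L(H)$ be the minimum of $\|\mathbf X-\mathbf XB'\|_F^2/(2n)$ over $B'$ supported on $H$. Let $d(H)$ be the number of directed edges that belong to exactly one of $H$ and $G$.

**Lemma C.1.** *Given $B$ and $\Omega$, the following holds with probability at least $1-C/p$. For every DAG $H$ and every topological ordering $\pi$ of $H$,*

$$\mathcal L(H)-\mathcal L(G)\ge c\,\mathcal E(\pi)-C\delta^2h(\pi)-C\,d(H)\frac{\log p}n.$$

*Proof.* The case $H=G$ is trivial. Otherwise, let $B_H$ contain the population regressions of each node on its parents in $H$. Put $M=\Omega^{1/2}W(I-B_H)$ and

$$T_H=\frac1n\big(\|\mathbf X(I-B_H)\|_F^2-\|\mathbf X(I-B)\|_F^2\big).$$

*Refitting.* The population residual from regressing $X_j$ on $X_S$ is independent of $X_S$. Refitting therefore reduces its sum of squares by a bounded multiple of a $\chi^2_{\min(|S|,n)}$ variable. By a union bound, with probability at least $1-1/p$ all these reductions are $\lesssim|S|\log p$.

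Columns with unchanged parent sets cancel in $\mathcal L(H)-\mathcal L(G)$. The other columns have at most $(s+1)d(H)$ parents in total. Hence

$$2\big(\mathcal L(H)-\mathcal L(G)\big)\ge T_H-Cd(H)\log p/n.$$

*Exponential bound.* The variable $T_H$ is an average of $n$ independent copies of $g^T(MM^T-\Omega)g$. With $\Lambda=I-\Omega/2\succ0$, we obtain

$$\mathbb Ee^{-nT_H/4}=e^{-n\Psi/2},\qquad\Psi=\log\det(\Lambda+MM^T/2).$$

At most $p^{2d}$ graphs have $d(H)=d$. By Markov's inequality and a union bound, with probability at least $1-1/p$,

$$T_H\ge2\Psi-16\,d(H)\log p/n\qquad\text{for all }H\ne G.$$

*The determinant.* It remains to show that $\Psi\ge c\mathcal E-C\delta^2h$. For $K\succ0$, define

$$\operatorname{piv}_j(K)=\min\{z^TKz:z_j=1,\ z_i=0\text{ for }i\in S_j(\pi)\}.$$

These are Cholesky pivots, so their product is $\det K$. Each is superadditive in $K$ and lies between $1/(K^{-1})_{jj}$ and $K_{jj}$.

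Let $O$ have columns $o_j$, now defined with the actual $\Omega$. In the order $\pi$, the matrix $O^TM$ is upper triangular with diagonal entries $\widetilde\omega_j$. Hence $\operatorname{piv}_j(O^TMM^TO)\ge\widetilde\omega_j^2$.

Write $\operatorname{piv}_j(O^T\Lambda O)=\Lambda_{jj}e^{z_j}$, so that $\sum_jz_j=0$. This pivot lies between the harmonic and arithmetic means of the $\Lambda_{ii}$ with weights $o_j(i)^2$. Therefore $|z_j|\lesssim\delta(1-o_j(j)^2)$, and Lemma A.1(a) gives $\|z\|_1\lesssim\delta(h+\|y\|_1)\lesssim\delta h$.

Put $t_j=\omega_j^2/2\in[1/4,3/4]$. Superadditivity gives the first inequality below. The second uses $\log(1-t+te^a)\ge ta+ca^2$ for bounded $a$, together with $\sum_jy_j=\sum_jz_j=0$:

$$\begin{aligned}\Psi&\ge\sum_j\log\big((1-t_j)e^{z_j}+t_je^{y_j}\big)\\&\ge\sum_j(t_j-\tfrac12)(y_j-z_j)+c\sum_{j\in\mathcal M}(y_j-z_j)^2\\&\ge c'\|y_+\|^2-\delta\sqrt h\,\|y_+\|-C\delta^2h.\end{aligned}$$

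Young's inequality and Lemma A.1(b) complete the proof. ∎

### C.3 Proof of Theorem 4.1

Let $\widehat\Sigma=\mathbf X^T\mathbf X/n$ and $\ell_j(b)=(e_j-b)^T\widehat\Sigma(e_j-b)/2$.

The singular values of an $n\times k$ standard Gaussian matrix with $k\le n$ lie within $\sqrt k+t$ of $\sqrt n$, with probability at least $1-2e^{-t^2/2}$ [7]. Take a union bound over supports. For any constants $C_2$ and $\iota\in(0,1/2)$, if $C_0$ is large enough, then with probability at least $1-C/p$,

$$|z^T(\widehat\Sigma-\Sigma)z|\le\iota\,z^T\Sigma z\qquad\text{whenever }\|z\|_0\le C_2/\lambda^2.\tag{9}$$

We work on this event and that of Lemma C.1. Let $\pi$ be a topological ordering of $\widehat B$, and let $h=h(\pi)$.

*Step 1: Rounding.* Call an entry *false* if it lies outside $G$. Let $\varrho_j$ be the penalty on the false entries of $\widehat\beta_j$.

Independently replace each false entry $t$ with $|t|<c_0\lambda$ by $c_0\lambda\operatorname{sign}(t)$ with probability $|t|/(c_0\lambda)$, and by zero otherwise. This replacement is unbiased and has variance at most $c_0\lambda|t|$.

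By (9) and Condition 2.1, the expected increase in $\ell_j$ is $\lesssim c_0\varrho_j$. The expected number of nonzero false entries, multiplied by $c_0^2\lambda^2$, is also $\lesssim c_0\varrho_j$. For a small constant $c_0$, some outcome $b_j$ with $f_j$ nonzero false entries therefore satisfies

$$\ell_j(b_j)+c_0^2\lambda^2f_j\le\ell_j(\widehat\beta_j)+\varrho_j/2.\tag{10}$$

The vector $b_j$ is supported on $S_j(\pi)$ and agrees with $\widehat\beta_j$ on the true edges.

*Step 2: Few true edges are lost.* Let $m$ be the number of true edges with $|\widehat\beta_{ij}|<\tau/2$. We claim that $m\lesssim h$.

If $j\notin\mathcal M$, replacing $\widehat\beta_j$ by $\beta_j$ preserves acyclicity. Optimality and (10) then give

$$\ell_j(b_j)+c_0^2\lambda^2f_j\le\ell_j(\beta_j)+s\bar\rho.$$

Hence $f_j\lesssim\lambda^{-2}$, with a constant that does not depend on $C_2$ or $\iota$. Choose $C_2$ so that (9) applies to $e_j-b_j$. Then $\operatorname{var}(X_j-b_j^TX)\le\omega_j^2+C(\iota+\lambda^2)$, and Lemma A.1(c) yields

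$$\|b_j-\beta_j\|^2\lesssim|y_j|+\iota+\lambda^2.$$

For small $\iota$ and $\lambda$, this implies $\|b_j-\beta_j\|\le\tau/2$ unless $|y_j|\ge c$. Thus $m\lesssim h+\|y\|_1\lesssim h$.

*Step 3: Comparison with the true graph.* Let $H$ consist of the supports of the $b_j$ together with all true edges not reversed by $\pi$. Put $f=\sum_jf_j$, so that $d(H)\le f+sh$.

Since $\nu\lambda\le\tau/2$, every true edge not counted by $m$ has penalty $\bar\rho$. Writing $|G|$ for the number of true edges, optimality and (10) give

$$\mathcal L(G)+\bar\rho|G|\ge Q(\widehat B)\ge\mathcal L(H)+c_0^2\lambda^2f+\tfrac12\rho_\lambda(\widehat B_{G^c})+\bar\rho(|G|-m).$$

Apply Lemma C.1. For large $C_0$, the term $c_0^2\lambda^2f$ absorbs $Cf\log p/n$. What remains is

$$\mathcal E(\pi)+\rho_\lambda(\widehat B_{G^c})\lesssim(\delta^2+\lambda^2)h=uh.$$

Hence $h\le Y_{Cu}$. Take $N$ to be a large integer multiple of $Y_{Cu}$ and apply Theorem 5.1. ∎

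## D Proofs of the lower bounds

### D.1 Proof of Theorem 3.2

Consider a path $1\to\dots\to L$ with weights $b_j\in[0.4,0.6]$ and error variances $\omega_j^2=1+(-1)^j\delta$. The marginal variances satisfy $v_{j+1}=b_j^2v_j+\omega_{j+1}^2$. By the Markov property, the reverse ordering has trace

$$v_L+\sum_{j<L}\frac{v_j\,\omega_{j+1}^2}{v_{j+1}}.$$

If every $b_j=1/2$, the recursion has the periodic solution $\bar v_j=\frac43(1+(-1)^ja)$, where $a=3\delta/5$. For this solution, two consecutive summands have average

$$\frac{(1+a)^2(1-\delta)+(1-a)^2(1+\delta)}{2(1-a^2)}=1-\frac{12\,\delta^2}{25(1-a^2)}.$$

If every $|b_j-1/2|\le\zeta$, contraction of the recursion gives $|v_j-\bar v_j|\lesssim2^{-j}+\zeta$. The reverse trace minus the true trace is then at most

$$C+C\zeta L-\tfrac{12}{25}\delta^2L.$$

This is negative when $\zeta=c\delta^2$ and $L\ge C/\delta^2$. Taking $L=p$ proves (b).

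For (a), take $\lfloor p/L\rfloor$ disjoint paths with $L=\lceil C/\delta^2\rceil$ nodes each, and leave the other nodes isolated. Independently, each path has all its weights within $\zeta$ of $1/2$ with probability at least $(10\zeta)^L$. The trace is additive over components, so every minimum-trace ordering reverses an edge in each such path. Finally, $\lfloor p/L\rfloor(10\zeta)^L\ge p\,\delta^{C'/\delta^2}$ for an absolute constant $C'$, which gives both claims. ∎

### D.2 Proof of Theorem 4.2

Let $L=\lfloor\log p/(10\log\log p)\rfloor$ with $p$ large. A *ladder* has $2L$ variables, grouped into pairs $V_1,\dots,V_L\in\mathbb R^2$. Put

$$J=\begin{pmatrix}1&0\\-1/2&1\end{pmatrix},\qquad A=\frac1{10}\begin{pmatrix}1&-2\\2&1\end{pmatrix},\qquad Z_t=JV_t.$$

Define two weighted DAGs by their residuals. The forward DAG $B^{\rm f}$ has residuals $Z_1$ and $Z_t-AZ_{t-1}$ for $t>1$. The backward DAG $B^{\rm b}$ has residuals $Z_L$ and $Z_t-A^TZ_{t+1}$ for $t<L$. Since

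$$AJ=\frac1{10}\begin{pmatrix}2&-2\\3/2&1\end{pmatrix},\qquad A^TJ=\frac1{10}\begin{pmatrix}0&2\\-5/2&1\end{pmatrix},$$

the backward DAG has $L-1$ fewer edges. Since $A^TA=AA^T=I/20$, its sum of squared residuals exceeds the forward one by exactly

$$(\|Z_L\|^2-\|Z_1\|^2)/20.\tag{11}$$

Let $G$ consist of $\lfloor p/(2L)\rfloor$ forward ladders and isolated nodes. Take $\Omega=I$, and draw each weight uniformly within $1/100$ of its value in $B^{\rm f}$. Degrees are at most $5$, weights have magnitude at least $0.09$, and $\|B\|\le0.9$. So Condition 3.2 holds. Put $\lambda_*^2=\log p/(2n)$.

*Large $\lambda$.* With probability at least $L^{-5L}\ge p^{-1/2}$, all weights of a given ladder are within $1/L$ of $B^{\rm f}$. Condition on such weights, and restrict all matrices to this ladder.

Let $B^{\rm ols}$ be a least-squares fit on the true support, and let $\mathbf Z_L$ contain the $n$ observations of $Z_L$. By (11) and Pythagoras, the loss of $B^{\rm b}$ exceeds that of $B^{\rm ols}$ by at most

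$$\Delta=\frac{\|\mathbf Z_L\|_F^2}{40n}+\frac{\|\mathbf X(B^{\rm f}-B^{\rm ols})\|_F^2}{2n}.$$

We have $\|B^{\rm f}-B\|_F^2\le5/L$ and $\mathbb E\|\mathbf X(B-B^{\rm ols})\|_F^2\le5L$. Hence $\mathbb E\Delta\lesssim1+L/n$. If $n\le cL\log p$, Markov's inequality gives $\Delta<\lambda_*^2(L-1)$ with probability at least $1/2$.

The ladders are independent, so with probability tending to one this inequality holds for at least one of them. For every $\lambda\ge\lambda_*$, substituting $B^{\rm b}$ on that ladder strictly improves any matrix with the true support.

*Small $\lambda$.* Group the source nodes of the ladders into disjoint pairs. Adding an edge within one pair preserves acyclicity and reduces the loss by $\chi_1^2/(2n)$, independently across pairs. There are $\gtrsim p/L$ pairs, and $\mathbb P(\chi_1^2>\log p)\gtrsim(p\log p)^{-1/2}$. With probability tending to one, some reduction therefore exceeds $\lambda_*^2$. For every $\lambda\le\lambda_*$, adding that edge strictly improves any matrix with the true support. ∎
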